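\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,10in]}{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Pac}{\mathcal{P}_{ac}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\RE}{\mathtt{RE}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\bad}{\mathrm{Bad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multivariate ranks as loss functions:\\ no statistic of optimal transport ranks is proper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport ranks give distribution-free two-sample statistics in every dimension, and their entropic versions are used as minibatch losses for generative models. Such a loss should be \emph{proper}: its expectation should be smallest when the generator equals the data distribution. In one dimension the rank energy is proper, by a theorem of Lehmann. We show that in higher dimensions no nonconstant statistic of the pooled ranks is proper, for any batch size and any fixed non-collinear reference grid. In particular, every nontrivial optimal transport rank test is biased. There are even distributions with disjoint supports whose ranks have exactly the null law. The bias already appears for generators with one scale parameter, and it carries over to the soft rank energy at every regularization level. For a typical grid and batch sizes up to $\exp(c\sqrt d)$, every rank loss has a data distribution on which a fully collapsed generator attains the smallest possible loss with high probability. Using several batches removes the obstruction. We construct a test that is strictly unbiased against all alternatives at every sample size and asymptotically makes the same decision as the rank energy test.
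\end{abstract}

\section{Introduction}

In one dimension, the pooled ranks of two samples from the same continuous distribution are uniformly distributed. Lehmann \cite{lehmann} proved a strong converse. If $X_1,X_2\sim P$ and $Y_1,Y_2\sim Q$, then the probability that a point separates the $X$'s from the $Y$'s is at least $1/3$, with equality only if $P=Q$. Thus the law of four ranks decides whether $P=Q$, and some rank tests are unbiased against every alternative. In the language of machine learning, ranks provide a proper loss at a fixed batch size.

Optimal transport extends ranks to $\Rd$ \cite{chernozhukov,hallin,debsen}. These ranks are distribution-free, and tests built on them are consistent and efficient \cite{debsen,dbs}. Masud, Werenski, Murphy and Aeron \cite{masud} made them differentiable through entropic regularization. They used the resulting soft rank energy (sRE) and soft rank maximum mean discrepancy (sRMMD) to train generative models. Their theory estimates the rank map on a separate batch. They regard this batch as a device of the proof and drop it in their experiments, and \cite{werenski} later proved a convergence rate without it.

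Training, however, takes place at a fixed batch size, and it minimizes the expected minibatch loss. So one needs to know whether Lehmann's theorem holds for optimal transport ranks, for the rank energy or at least for some other statistic.

The negative results we know concern particular statistics. The two-sided Wilcoxon test can be biased \cite{sugiura}, and \cite{jureckova} studies unbiasedness for other multivariate rank tests. The minibatch Wasserstein distance can have the wrong minimizer \cite{bellemare}; see also \cite{binkowski,salimans}. The rank energy test can lose power in high dimensions \cite{ghosh}. None of these results excludes a better statistic of the same ranks. Our contributions are as follows.

\begin{itemize}
\item[\textbf{(C1)}] For every non-collinear grid and all sample sizes, every law close to the null law of the rank pattern arises from two distributions with disjoint supports (Theorem~\ref{thm:open}). This includes the null law itself.
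\item[\textbf{(C2)}] No nonconstant rank loss is proper, even within a scale family (Theorem~\ref{thm:scale}). The failure extends to sRE and sRMMD computed on one batch (Corollary~\ref{cor:soft}).
\item[\textbf{(C3)}] In high dimensions the bias is as large as it can be. For a typical grid, any rank loss can be driven to its minimum by mode collapse (Theorem~\ref{thm:collapse}).
\item[\textbf{(C4)}] A separate batch yields a strictly proper version of sRE (Proposition~\ref{prop:split}). With many batches, exact unbiasedness costs no asymptotic power (Theorem~\ref{thm:unbiased}).
\end{itemize}

\paragraph{Paper outline:} Section~\ref{sec:background} reviews ranks and Section~\ref{sec:proper} defines proper losses. Section~\ref{sec:properties} states the impossibility theorems, and Section~\ref{sec:applications} gives the two repairs. The longer proofs are in the supplement.

\paragraph{Notation:} $\Pac$ is the set of probability measures on $\Rd$ with a density, and $\theta P$ is the law of $\theta X$ for $X\sim P$. We write $[N]=\{1,\dots,N\}$, $\delta_x$ for a point mass and $\Phi$ for the standard normal distribution function.

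\section{Background on Optimal Transport Ranks}\label{sec:background}

\subsection{Sample Ranks and Rank Energy}

Let $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent, with $P,Q\in\Pac$ and $m,n\ge1$. Put $N=m+n$ and call the pooled sample $Z_1,\dots,Z_N$. A \emph{grid} is a set of $N$ distinct points $u_1,\dots,u_N\in\Rd$. Examples are Halton points, a center-outward grid without repeated points, and a sample from $\mathrm{Unif}([0,1]^d)$ drawn once.

\begin{definition}[\cite{hallin,debsen}]
The \emph{rank} of $Z_i$ is $\R_i=u_{\pi(i)}$, where the permutation $\pi$ minimizes $\sum_i\|Z_i-u_{\pi(i)}\|^2$. Equivalently, it maximizes $\sum_i\ip{Z_i}{u_{\pi(i)}}$. This optimal assignment is almost surely unique.
\end{definition}

With $a_i=1/m$ for the $X$'s and $a_i=-1/n$ for the $Y$'s, the sample \emph{rank energy} \cite{debsen} is
\begin{equation}\label{eq:re}
\RE_{m,n}^2=-\sum_{i,j=1}^N a_ia_j\|\R_i-\R_j\|.
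\end{equation}
The \emph{soft rank} of $Z_i$ is the conditional mean of the grid point given $Z_i$, under the entropic plan with parameter $\varepsilon>0$ between the pooled sample and the grid \cite{masud}. Putting soft ranks in \eqref{eq:re} gives the one-batch sRE. Replacing $-\|u-u'\|$ by a kernel then gives the one-batch sRMMD.

\subsection{The One-Dimensional Case}

\begin{theorem}[Lehmann \cite{lehmann}]\label{thm:lehmann}
Let $d=1$, and let $P,Q$ have continuous distribution functions $F,G$. Then
\[
\pr\big(\max(X_1,X_2)<\min(Y_1,Y_2)\ \text{ or }\ \max(Y_1,Y_2)<\min(X_1,X_2)\big)=\frac13+\int(F-G)^2\,d(F+G).
\]
\end{theorem}

For $m=n\ge2$ and an equally spaced grid, the rank energy is a multiple of the two-sample Cram\'er--von Mises statistic \cite{debsen}. Its expectation is a constant plus a positive multiple of the same integral.

\section{Proper Rank Losses}\label{sec:proper}

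The following notion is standard; see for instance \cite{frongillo}.

\begin{definition}[Proper loss]
Let $L(P,Q)$ be the expectation of a bounded function of the two samples. The loss is \emph{proper} if $L(P,Q)\ge L(P,P)$ for all $P,Q\in\Pac$. It is \emph{strictly proper} if, in addition, equality forces $Q=P$.
\end{definition}

\begin{definition}[Rank pattern]
Let $\cA$ be the family of $n$-element subsets of $[N]$. The \emph{pattern} $A\in\cA$ is the set of indices of the grid points assigned to the $Y$'s. We denote its law by $\mu(P,Q)$, and the uniform law on $\cA$ by $\mu_0$. A \emph{rank loss} is a function $f:\cA\to\mathbb R$.
\end{definition}

Given the pattern, the ranks within each sample are in uniformly random order. So the pattern determines the law of all the ranks, and every statistic of the ranks has the same expectation as some rank loss. Distribution-freeness says that $\mu(P,P)=\mu_0$. Hence $L(P,P)=\bar f$, the average of $f$ over $\cA$.

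A rank test is a rank loss with values in $[0,1]$. Its size is $\bar f$, and it is unbiased exactly when it is proper.

\section{Properties of Rank Losses}\label{sec:properties}

\subsection{Uniform Ranks Do Not Imply Equal Distributions}

\begin{theorem}\label{thm:open}
Suppose that the grid does not lie on a line. There is a neighborhood of $\mu_0$ in the probability simplex on $\cA$ such that each law in it equals $\mu(P,Q)$ for some $P,Q\in\Pac$ with disjoint compact supports.
\end{theorem}

The proof is in Sections~\ref{sec:comb} and~\ref{sec:proofopen}. Taking the law $\mu_0$ gives two distributions with disjoint supports whose ranks are exactly uniform. The ranks of independent batches of size $(m,n)$ cannot tell this pair from the null, however many batches are observed.

The proof exploits the geometry of ties. On the line, the ranks change only when two observations cross. In higher dimensions, $N$ distant observations can be placed so that a tiny perturbation rotates all their ranks along a cycle. We use distributions concentrated near arithmetic progressions of length about $K$. They produce such a tie with probability of order $1/K$. Three observations fall together, which is the effect behind Theorem~\ref{thm:lehmann}, only with probability of order $1/K^2$. The cyclic ties dominate, and they can move the law of the pattern in any direction.

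\subsection{No Rank Loss Is Proper}

Theorem~\ref{thm:open} already shows that every proper rank loss is constant. The next result shows that a generator with one parameter is enough to expose the bias.

\begin{theorem}\label{thm:scale}
Suppose that the grid does not lie on a line, and let $f$ be a nonconstant rank loss.
\begin{enumerate}
\item[(a)] There are a compactly supported $P\in\Pac$ and $\theta>0$ such that $P$ and $\theta P$ have disjoint supports and
\[
L(P,\theta P)<L(P,P).
\]
\item[(b)] Suppose also that $\sum_bk_bu_b\ne0$ for every nonzero $k\in\{-2,\dots,2\}^N$, as holds almost surely for a random grid. Then (a) also holds with a translate of $P$ in place of $\theta P$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofscale}. For tests, the theorem says that an unbiased rank test has power identically equal to its size.

\begin{remark}
The condition on the grid is sharp. If the grid lies on a line, the ranks are the ordinary ranks of the projections onto that line. For $m,n\ge2$, Theorem~\ref{thm:lehmann} then gives a nonconstant proper loss, but it sees only one projection. So for $m,n\ge2$, a strictly proper rank loss exists if and only if $d=1$.
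\end{remark}

\begin{corollary}\label{cor:soft}
Fix $\varepsilon>0$ and a non-collinear grid. Consider a continuous function of the $N$ soft ranks which, evaluated at the hard ranks, induces a nonconstant rank loss. Then its expectation satisfies $L(P,\theta P)<L(P,P)$ for some compactly supported $P\in\Pac$ and some $\theta>0$.
\end{corollary}

\begin{proof}
Take $P$ and $\theta$ from Theorem~\ref{thm:scale}. Multiplying all observations by $M$ has the same effect on the entropic plan as dividing $\varepsilon$ by $M$. As $M\to\infty$, the soft ranks therefore converge almost surely to the ranks. By bounded convergence, the strict inequality holds for $MP$ when $M$ is large.
\end{proof}

The corollary applies to the one-batch sRE and sRMMD, with or without their diagonal terms. For example, \eqref{eq:re} is nonconstant when $m,n\ge2$ and four distinct grid points satisfy $\|u_1-u_2\|+\|u_3-u_4\|\neq\|u_1-u_4\|+\|u_2-u_3\|$.

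\subsection{Mode Collapse in High Dimensions}

The examples above differ at a fine scale, and the gain in loss is small. In high dimensions both effects are large.

\begin{theorem}\label{thm:collapse}
There is an absolute constant $C$ with the following property. Let $m=n\ge C$ and $d\ge C\log^2N$, and draw the grid once, i.i.d.\ from $\mathrm{Unif}([0,1]^d)$. With probability at least $1-N^{-10}$ over the grid, for every $A\in\cA$ there is a compactly supported $P\in\Pac$ such that
\[
\mu(P,\theta P)(A)\ge1-N^{-10}\qquad\text{for all }\theta\in[0,1/2].
\]
Moreover, $P$ is spread out: independent $X,X'\sim P$ satisfy $\|X-X'\|\ge\|X\|/3$ with probability at least $0.99$.
\end{theorem}

The proof is in Section~\ref{sec:proofcollapse}. Choose $A$ to minimize a given rank loss. The generator that always outputs $0$ then attains the smallest possible value of the loss on almost every batch. (For $\theta=0$, the claim holds however ties are broken.) Similarly, a nonrandomized rank test of size less than one has power at most $N^{-10}$ against some such pair.

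\subsection{Redrawing the Grid}

Our distributions depend on the grid, so one might hope to avoid them by redrawing it. This does not repair the rank energy.

\begin{proposition}\label{prop:redraw}
Let $m=n\ge2$, and draw a new i.i.d.\ grid from $\mathrm{Unif}([0,1]^d)$ for each batch. There is $d_0(n)$ such that $\RE_{n,n}^2$ is not proper when $d\ge d_0(n)$.
\end{proposition}

The proof is in Section~\ref{sec:proofredraw}.

\section{Applications}\label{sec:applications}

\subsection{A Strictly Proper Loss for Generative Models}

A soft rank map fitted on a separate batch, as in the theory of \cite{masud}, has the form
\[
T(x)=\frac{\sum_bu_b\exp\big((\ip{x}{u_b}-g_b)/\varepsilon\big)}{\sum_b\exp\big((\ip{x}{u_b}-g_b)/\varepsilon\big)},
\]
where $g$ depends only on that batch. The following observation is elementary. It parallels the unbiasedness of kernel losses with a fixed critic \cite{binkowski}.

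\begin{proposition}\label{prop:split}
If $m,n\ge2$ and the grid affinely spans $\Rd$, then the following loss is strictly proper:
\[
\frac{2}{mn}\sum_{i,j}\|T(X_i)-T(Y_j)\|-\frac{\sum_{i\ne j}\|T(X_i)-T(X_j)\|}{m(m-1)}-\frac{\sum_{i\ne j}\|T(Y_i)-T(Y_j)\|}{n(n-1)}.
\]
\end{proposition}

\begin{proof}
Given $T$, its expectation is the squared energy distance between $T_\#P$ and $T_\#Q$. This is nonnegative and vanishes exactly when the two measures agree \cite{szekely}. The Jacobian of $T$ is $1/\varepsilon$ times the covariance of a law charging every grid point. It is positive definite, so $T$ is injective.
\end{proof}

Together with Corollary~\ref{cor:soft}, this shows that the separate batch in \cite{masud} matters for training. It is not needed for convergence rates, but without it the loss can prefer a wrong generator.

\subsection{An Exactly Unbiased Version of the Rank Energy Test}

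Lehmann's unbiased test counts separated quadruples among disjoint ones. The probability in Theorem~\ref{thm:lehmann} is quadratic in $F-G$, so that test has no power at distance $n^{-1/2}$. By ranking within longer blocks, one can keep unbiasedness and recover all the local power of the rank energy.

Let $m=n$ and $d\ge1$. Fix a grid in $[0,1]^d$ of each even size, with empirical measures converging weakly to $\mathrm{Unif}([0,1]^d)$. Let $\varphi_n$ be the test of size $\alpha\in(0,1)$ that rejects for large $\RE_{n,n}^2$.

\begin{theorem}\label{thm:unbiased}
There are randomized tests $\psi_n$, $n\ge2$, such that for all $P,Q\in\Pac$:
\begin{enumerate}
\item[(a)] for every $n$, $\E\psi_n=\alpha$ if $P=Q$, and $\E\psi_n>\alpha$ if $P\ne Q$;
\item[(b)] $\E|\psi_n-\varphi_n|\to0$ as $n\to\infty$.
\end{enumerate}
The convergence in (b) also holds along any sequence of alternatives contiguous to a fixed null.
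\end{theorem}

The proof is in Section~\ref{sec:proofunbiased}. For $d=1$ it gives an exactly unbiased test with the local power of the Cram\'er--von Mises test. For non-collinear grids, Theorem~\ref{thm:scale} shows that $\psi_n$ cannot be a function of the pooled ranks.

\section{Conclusion and Future Directions}

Optimal transport ranks keep the distribution-freeness of univariate ranks, but they lose its converse. No choice of statistic or of non-collinear fixed grid restores it. Mode collapse can be rewarded at batch sizes far beyond any polynomial in $d$. Independent batches remove the bias, both for training and for testing.

Three questions remain. For redrawn grids we have treated only the rank energy in high dimensions, and we do not know whether some other loss is proper. We do not know whether Theorem~\ref{thm:collapse} extends to $N\le\exp(cd)$. Finally, the block length in Theorem~\ref{thm:unbiased} comes from a limiting argument, and an explicit choice would be needed in practice.

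\newpage
\centerline{\huge\textbf{Supplement}}

\section{Cyclic Ties}\label{sec:comb}

This section builds the discrete distribution used for Theorems~\ref{thm:open} and~\ref{thm:scale}. The grid is non-collinear, so $N\ge3$ and $d\ge2$.

\subsection{Two Cycles Through the Grid}

Given heights $h\in\mathbb R^N$, a vector $z$ \emph{exposes} the set of indices $b$ that maximize $\ip{z}{u_b}-h_b$. Subtracting the heights changes the value of all assignments by the same amount. This gives the following fact.
\begin{itemize}
\item[$(*)$] Suppose that $z_i$ exposes $F_i$ and that some permutation has $\pi(i)\in F_i$ for all $i$. Then the optimal assignments of $z_1,\dots,z_N$ are exactly the permutations with this property.
\end{itemize}

\begin{lemma}\label{lem:cycle}
After relabeling the grid, there are heights for which each of the sets
\[
\{1,2\},\ \{2,3\},\ \dots,\ \{N-1,N\},\ \{N,1\},\quad\{N-1,1\},\quad\{N\}
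\]
is exposed by some vector.
\end{lemma}

\begin{proof}
A generic linear map $\Pi:\Rd\to\mathbb R^2$ keeps the grid points distinct and non-collinear. If $z$ exposes a set for the projected grid, then $\Pi^\top z$ exposes it for the original grid. So we may take $d=2$.

Choose $o$ in the interior of the convex hull of the grid, on no line through two grid points. Label the points in angular order around $o$. Put $h_b=\|u_b-o\|$ and $y_b=(u_b-o)/h_b$. Consecutive angles differ by less than $\pi$. So for each $c$, with indices modulo $N$, there is $z$ with $\ip{z}{y_c}=\ip{z}{y_{c+1}}=1$. On the unit circle, $\ip zy\ge1$ only on the short arc between these two directions, and that arc contains no other $y_b$. Since $\ip{z}{u_b-o}-h_b=h_b(\ip{z}{y_b}-1)$, the vector $z$ exposes $\{c,c+1\}$.

These pairs stay exposed after a small change of $h$, because a small change of $z$ restores the tie. For generic heights, the exposed sets are the faces of a triangulation of the convex hull, called a regular triangulation \cite{triangulations}. The polygon $u_1\cdots u_N$ is star-shaped and hence simple. It consists of edges of this triangulation and has no grid point inside, so it is divided into $N-2$ triangles. It has $N$ sides, so one triangle contains two of them. After a cyclic relabeling that triangle is $\{N-1,N,1\}$. Its faces $\{N-1,1\}$ and $\{N\}$ are exposed.
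\end{proof}

Define the cycles $\rho=(1\,2\,\cdots\,N)$ and $\rho'=(1\,2\,\cdots\,N-1)$. Since $\rho^{-1}\rho'$ exchanges $N-1$ and $N$, they generate the symmetric group. Therefore
\begin{equation}\label{eq:transitive}
\text{a function on $\cA$ that is invariant under $\rho$ and $\rho'$ is constant.}
\end{equation}

\subsection{Sites}

Fix a list $\rho_1,\dots,\rho_D$ of cycles, each equal to $\rho$ or $\rho'$, with lengths $r_k\in\{N,N-1\}$. The $k$-th \emph{group} consists of the \emph{sites} $(k,c)$, $c\in[r_k]$. There is one more site, the \emph{reservoir} $*$. We call $c$ the \emph{label} of $(k,c)$, and give the reservoir the label $N$. Put
\[
e_{k,c}=u_{\rho_k(c)}-u_c\ne0.
\]
A \emph{placement} puts each of the $N$ observations at a site. It is \emph{$k$-cyclic} if each site of group $k$ holds exactly one observation and the remaining observation, if there is one, is at the reservoir.

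\begin{lemma}\label{lem:sites}
The sites $\sigma$ can be given distinct nonzero positions $z_\sigma\in\Rd$ with these properties.
\begin{enumerate}
\item[(a)] A $k$-cyclic placement has exactly two optimal assignments. They send the observation with label $c$ to $u_c$ and to $u_{\rho_k(c)}$, respectively.
\item[(b)] If every group has an empty site, then each site receives the same set of grid points in all optimal assignments.
\item[(c)] For each $k$, the numbers $\tau_{k,A}=\sum_{c\in A\cap[r_k]}\ip{z_{k,c}}{e_{k,c}}$, $A\in\cA$, are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_k(z)=\sum_c\ip{z_{k,c}}{e_{k,c}}$, and let $\mathcal Z$ be the subspace on which all $\Lambda_k$ vanish. By Lemma~\ref{lem:cycle}, choose $z_{k,c}$ exposing $\{c,\rho_k(c)\}$ and $z_*$ exposing $\{N\}$. Then
\begin{equation}\label{eq:heights}
\ip{z_{k,c}}{e_{k,c}}=h_{\rho_k(c)}-h_c ,
\end{equation}
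so $z\in\mathcal Z$, and (a) follows from $(*)$.

Property (a) persists in a neighborhood of $z$ in $\mathcal Z$. Indeed, for each $k$ separately, the condition $\Lambda_k=0$ lets us solve \eqref{eq:heights} with nearby heights, and all the other inequalities are strict. We choose $z$ generically in this neighborhood. Since $d\ge2$, each $z_\sigma$ can be moved alone within $\mathcal Z$, so the positions are distinct and nonzero.

For (b), suppose that two optimal assignments distribute the grid points differently among the sites. For each grid point that changes site, draw an arc from its first site to its second. In-degrees equal out-degrees, so the arcs decompose into simple directed cycles. Each cycle can be applied alone to the first assignment. The resulting gains are nonpositive and sum to zero, so they all vanish. The gain of a cycle $\mathcal C$ is
\[
\sum_{\sigma\in\mathcal C}\ip{z_\sigma}{u_{\mathrm{in}(\sigma)}-u_{\mathrm{out}(\sigma)}},\qquad \mathrm{in}(\sigma)\ne\mathrm{out}(\sigma).
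\]
This is one of finitely many nonzero linear forms in $z$. By genericity it vanishes on all of $\mathcal Z$, so it is a nonzero combination of the $\Lambda_k$. Hence $\mathcal C$ contains a whole group. All sites of $\mathcal C$ are occupied, which proves (b).

For (c), genericity shows that $\tau_{k,A}=\tau_{k,B}$ only if $\one_A-\one_B$ is constant on $[r_k]$. We have $|A|=|B|$ and $r_k\ge2$, and at most one index lies outside $[r_k]$. So the constant is zero and $A=B$.
\end{proof}

\subsection{Atoms}

Choose $v$ such that the numbers $\ip{v}{u_b}$ are distinct. Put $v_*=v$ and $v_{k,c}=v/\ip{v}{e_{k,c}}$, so that $\ip{v_{k,c}}{e_{k,c}}=1$. A random \emph{atom} is
\[
x=z_\sigma+\ell jv_\sigma ,
\]
where $j$ is uniform on $\{-K,\dots,K\}$ and the site $\sigma$ is independent of $j$.

To specify the law of $\sigma$, let $\kappa_r>0$ be the density at zero of a sum of $r$ independent $\mathrm{Unif}[-1,1]$ variables. For a small $\omega>0$, each site of group $k$ has probability $w_k$, where $\kappa_{r_k}N!\,w_k^{r_k}=\omega$. The reservoir has the remaining probability $w_*$, which tends to $1$ as $\omega\to0$.

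Given $K$, we take $\ell>0$ small. Then the possible atoms are distinct, and every optimal assignment of $N$ atoms is also optimal for their sites.

Draw $N$ independent atoms $x_1,\dots,x_N$. We distinguish four kinds of outcome:
\begin{itemize}
\item \emph{No tie:} the optimal assignment is unique.
\item \emph{Pair tie:} there are exactly two optimal assignments, and they differ by exchanging two observations at the same atom.
\item \emph{Cyclic tie $T_k$:} the placement is $k$-cyclic and the indices $j$ in group $k$ sum to zero.
\item $\bad$: every other outcome.
\end{itemize}
For a $k$-cyclic placement, the two assignments in Lemma~\ref{lem:sites}(a) differ in value by $\ell$ times the sum of these indices. So there are exactly two optimal assignments on $T_k$, and otherwise one.

\begin{lemma}\label{lem:ties}
Let $K\to\infty$ and then $\omega\to0$. Then $(K/\omega)\pr(T_k)\to1$ for each $k$, and $(K/\omega)\pr(\bad)\to0$.
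\end{lemma}

\begin{proof}
A placement is $k$-cyclic with probability $N!\,w_k^{r_k}w_*^{N-r_k}$. By a Riemann sum, $K\pr(j_1+\dots+j_r=0)\to\kappa_r$. This proves the first claim.

Suppose that every group has an empty site. By Lemma~\ref{lem:sites}(b), each site receives a fixed set of grid points. Within a site, the optimal assignment matches the order of the indices $j$ with the order of the distinct numbers $\ip{v_\sigma}{u_b}$. So the outcome is bad only if at least two different pairs of observations coincide. This has probability at most $N^4/K^2$.

The remaining case is that some group $k$ is fully occupied but the placement is not $k$-cyclic. Then $r_k=N-1$ and the last observation is outside the reservoir. This has probability at most $N!\,w_k^{N-1}(1-w_*)=\omega(1-w_*)/\kappa_{N-1}$. Given the placement, a tie between optimal assignments $\pi\ne\pi'$ requires
\[
\sum_ij_i\ip{v_{\sigma_i}}{u_{\pi(i)}-u_{\pi'(i)}}=0.
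\]
This is a nontrivial linear equation in the $j_i$, so it holds with probability at most $1/K$. Altogether,
\[
\pr(\bad)\le N^4/K^2+C_{N,D}(1-w_*)\,\omega/K.\qedhere
\]
\end{proof}

Our observations will be $Z_i=x_i+\eta\xi_i$. Given the atoms, the $\xi_i$ are independent and bounded, and they have densities. For small $\eta$, the assignment of the $Z_i$ is the optimal assignment of the atoms that maximizes $\sum_i\ip{\xi_i}{u_{\pi(i)}}$.

On $T_k$, let $A$ be the set of labels of the sites holding the $Y$'s. It is uniform on $\cA$. Index the observations by their labels. Then
\begin{equation}\label{eq:rule}
\text{the pattern is $\rho_k(A)$ if }\sum_{c\le r_k}\ip{\xi_c}{e_{k,c}}>0,\text{ and it is $A$ if this sum is negative.}
\end{equation}

\section{Proof of Theorem \ref{thm:open}}\label{sec:proofopen}

\paragraph{Choosing the cycles.} Let $V$ be the space of signed measures on $\cA$ with total mass zero. For $\gamma\in\{\rho,\rho'\}$ of length $r$, put $\varsigma_{\gamma,A}^2=\sum_{c\in A\cap[r]}2^c$. These numbers are distinct as $A$ varies, and they are positive when $\gamma(A)\ne A$. Define
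\[
\Gamma_\gamma(s)=\frac1{|\cA|}\sum_{A:\,\gamma(A)\ne A}\Big(\Phi(s/\varsigma_{\gamma,A})-\frac12\Big)\big(\delta_{\gamma(A)}-\delta_A\big)\in V .
\]
This function is odd in $s$. Centered Gaussian densities with distinct variances are linearly independent. So a function on $\cA$ that is orthogonal to every derivative $\Gamma_\gamma'(s)$ is invariant under $\gamma$. By \eqref{eq:transitive}, the vectors $\Gamma'_\rho(s)$ and $\Gamma'_{\rho'}(s)$, $s\in\mathbb R$, span $V$.

Let $q=\dim V$. Choose $(\rho_k,s_k^\circ)$, $k\le q$, so that the vectors $\Gamma_{\rho_k}'(s_k^\circ)$ form a basis. Take $D=2q$ groups, with $\rho_{q+k}=\rho_k$, and fix $s_{q+k}=-s_k^\circ$. As a function of $s=(s_1,\dots,s_q)$,
\[
G(s)=\sum_{k=1}^{2q}\Gamma_{\rho_k}(s_k)
\]
vanishes at $s^\circ$ and has an invertible derivative there. It therefore maps a compact neighborhood $\mathcal U$ of $s^\circ$ homeomorphically onto a closed ball $\{y\in V:\|y\|\le2\varrho\}$.

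\paragraph{The distributions.} Let $a_\sigma=s_kv_{k,1}$ if $\sigma=(k,1)$, and $a_\sigma=0$ for the other sites. Both $P_s$ and $Q_s$ are laws of $x+\eta(a_\sigma+\xi)$, where $x$ is a random atom and $\sigma$ is its site. They differ only in the noise, which depends on a small $\zeta>0$.
\begin{itemize}
\item Under $P_s$, $\xi$ is uniform on the centered ball of radius $\zeta$.
\item Under $Q_s$, $\xi$ is $\mathcal N(0,\nu_\sigma I)$ conditioned on $2\zeta\le\|\xi\|\le1/\zeta$. Here $\nu_{k,c}=2^c/\|e_{k,c}\|^2$ and $\nu_*=1$.
\end{itemize}
For small $\eta$, uniformly in $s\in\mathcal U$, the supports are compact and disjoint and \eqref{eq:rule} applies.

\paragraph{The law of the pattern.} We compare $(P_s,Q_s)$ with $(P_s,P_s)$, given the atoms. With no tie, the patterns agree. At a pair tie the offsets cancel and the noises are symmetric, so in both models each assignment has probability $1/2$.

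On $T_k$ the pattern is uniform under $(P_s,P_s)$, because the law of the sum in \eqref{eq:rule} does not depend on $A$. Under $(P_s,Q_s)$, the set $A$ is rotated with some probability $p_{k,A}(s_k)$. Since $\mu(P_s,P_s)=\mu_0$ and $\sum_A(\delta_{\rho_k(A)}-\delta_A)=0$, we obtain
\[
\mu(P_s,Q_s)-\mu_0=\sum_{k=1}^{2q}\frac{\pr(T_k)}{|\cA|}\sum_A\Big(p_{k,A}(s_k)-\frac12\Big)\big(\delta_{\rho_k(A)}-\delta_A\big)+E(s),\qquad\|E(s)\|_1\le2\pr(\bad).
\]
Suppose that $\rho_k(A)\ne A$. As $\zeta\to0$, the noise in \eqref{eq:rule} converges in law to $\mathcal N(0,\varsigma_{\rho_k,A}^2)$. Hence $p_{k,A}(s_k)\to\Phi(s_k/\varsigma_{\rho_k,A})$ uniformly in $s_k$. These probabilities do not depend on $\omega,K,\ell$ or $\eta$.

\paragraph{Conclusion.} Choose $\zeta,\omega,K,\ell,\eta$ in this order. By Lemma~\ref{lem:ties}, we can arrange that
\[
\widetilde G(s)=\frac K\omega\big(\mu(P_s,Q_s)-\mu_0\big)\qquad\text{satisfies}\qquad\sup_{s\in\mathcal U}\|\widetilde G(s)-G(s)\|\le\varrho .
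\]
The map $\widetilde G$ is continuous, because $P_s$ and $Q_s$ are continuous in total variation. Let $y_0\in V$ with $\|y_0\|\le\varrho$. The map $y\mapsto y_0+y-\widetilde G(G^{-1}(y))$ sends the ball of radius $2\varrho$ into itself. By Brouwer's theorem it has a fixed point. So $\widetilde G(s)=y_0$ for some $s$, that is, $\mu(P_s,Q_s)=\mu_0+(\omega/K)y_0$. \qed

\section{Proof of Theorem \ref{thm:scale}}\label{sec:proofscale}

We may assume that $0\le f\le1$. By \eqref{eq:transitive}, there are $\rho_1\in\{\rho,\rho'\}$ and $A^*\in\cA$ with
\[
\Delta=f(\rho_1(A^*))-f(A^*)\ne0.
\]
Use Section~\ref{sec:comb} with this single group, and drop the index $k$. Let $P$ be the law of
\[
x+\eta\big(\xi+sv_1\one\{\sigma=1\}\big),
\]
where $\xi$ is uniform on the unit ball, and let $\theta=1+\eta t$. As $\eta\to0$, ties between atoms are resolved by the perturbations
\[
\xi_i+sv_1\one\{\sigma_i=1\}+tx_i\one\{Z_i\text{ is a }Y\}.
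\]
So $L(P,\theta P)$ has a limit $J(s,t)$, and $J(0,0)=\bar f$.

\paragraph{Reversing the perturbation.} Suppose that the atoms have exactly two optimal assignments. The noise is symmetric. So the probabilities of choosing the first assignment under $(s,t)$ and under $(-s,-t)$ sum to one, and under $(0,0)$ the probability is $1/2$. Outside $\bad$ there are at most two optimal assignments. Hence
\begin{equation}\label{eq:odd}
|J(s,t)+J(-s,-t)-2\bar f|\le2\pr(\bad).
\end{equation}

\paragraph{Moving the offset.} Let $2\gamma>0$ be the smallest gap between the numbers $\tau_A$ of Lemma~\ref{lem:sites}(c). Fix $t$ with $t\gamma>2\sum_c\|e_c\|$ and $t\min_\sigma\|z_\sigma\|>6$. Put $s_\pm=t(-\tau_{A^*}\pm\gamma)$. We take $\ell$ so small that $\ell NK<\gamma/2$ and $t\|x\|>3$ for every atom $x$.

On the cyclic tie $T$, the sum in \eqref{eq:rule} at $s=s_\pm$ equals
\[
\sum_{c\le r}\ip{\xi_c}{e_c}+s_\pm+t\Big(\tau_A+\ell\sum_{c\in A\cap[r]}j_c\Big)=t\big(\tau_A-\tau_{A^*}\pm\gamma+\iota\big),\qquad|\iota|<\gamma .
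\]
Its sign differs between $s_+$ and $s_-$ exactly when $A=A^*$. With no tie or a pair tie, $s$ has no effect. Therefore
\begin{equation}\label{eq:jump}
\big|J(s_+,t)-J(s_-,t)-\pr(T)\Delta/|\cA|\big|\le\pr(\bad).
\end{equation}

\paragraph{Conclusion.} Suppose that $J\ge\bar f$ at the four points $(s_\pm,t)$ and $(-s_\pm,-t)$. By \eqref{eq:odd}, both values $J(s_\pm,t)$ lie in $[\bar f,\bar f+2\pr(\bad)]$. Then \eqref{eq:jump} gives $\pr(T)|\Delta|\le3|\cA|\pr(\bad)$. By Lemma~\ref{lem:ties}, this is false for suitable $\omega$ and $K$.

So $J<\bar f$ at one of the four points, and there $L(P,\theta P)<\bar f$ for small $\eta$. The support of $P$ consists of balls of radius $\eta$ near the distinct atoms. For small $\eta$, the dilation moves each center by more than $3\eta$ and by $O(\eta)$. Thus the supports are disjoint, which proves (a).

For (b), put $e_A=\sum_{c\in A\cap[r]}e_c$. If $A\ne B$, then $\one_A-\one_B$ is not constant on $[r]$. So $e_A-e_B$ is a nontrivial combination of grid points with coefficients in $\{-2,\dots,2\}$, and it is nonzero by assumption. Choose a unit vector $y$ for which the numbers $\ip{y}{e_A}$ are distinct. Translate $P$ by $\eta ty$, with $t>3$, and repeat the proof with $\ip{y}{e_A}$ in place of $\tau_A$. \qed

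\section{Proof of Theorem \ref{thm:collapse}}\label{sec:proofcollapse}

Translating the grid does not change the assignment, so we take $u_b$ uniform on $[-1/2,1/2]^d$. Let $k=\lceil30\log N\rceil$. For $S\subset[N]$ of size $k$, let $x_S$ be the shortest vector with $\ip{x_S}{u_b}=1$ for all $b\in S$. Call $S$ \emph{good} if
\begin{itemize}
\item the Gram matrix of $(u_b)_{b\in S}$ has its eigenvalues in $[d/24,d/6]$, and
\item $|\ip{x_S}{u_b}|\le1/4$ for all $b\notin S$.
\end{itemize}

The entries of the $u_b$ are independent, bounded and centered, with variance $1/12$. When $d/k$ exceeds an absolute constant, the first condition therefore fails with probability at most $2e^{-cd}$ \cite[Theorem 4.6.1]{vershynin}. When it holds, $\|x_S\|^2\le24k/d$. By Hoeffding's inequality, the second condition then fails with probability at most $2Ne^{-d/(192k)}$. For large $C$, the sum of these bounds is at most $N^{-60}$. By Markov's inequality, with probability at least $1-N^{-10}$, at most a fraction $N^{-50}$ of all sets $S$ are not good. Fix such a grid.

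Given $A$, put $B=[N]\setminus A$. Let $P$ be the law of $x_S+\xi$, where $S$ is a uniform $k$-subset of $B$ and $\xi$ is uniform on a very small centered ball. Since $\binom Nk/\binom nk\le3^k\le3N^{33}$, the set $S$ is good with probability at least $1-3N^{-17}$. So the sets behind all $N$ observations are good with probability at least $1-3N^{-16}$.

Let $S_1,\dots,S_n$ be the sets behind the $X$'s. By Hall's theorem, they have distinct representatives unless some $r$ of them lie in a common subset of $B$ of size $r-1$. The probability of this exception is at most
\[
\sum_{r=1}^n\binom nr\binom n{r-1}\Big(\frac{r-1}n\Big)^{kr}\le2\sum_{j\ge1}\big(n^2e^{-k/2}\big)^j\le N^{-12}.
\]
Here we used $j=r$ for $r\le n/2$, and $j=n-r+1$ for $r>n/2$.

Suppose that both events hold, and first ignore the noise. Consider an assignment that sends $r\ge1$ of the $X$'s into $A$. The $X$'s contribute at most $n-3r/4$ to its value. Send them instead to their distinct representatives, where they contribute $n$. Move the $r$ displaced $Y$'s to the vacated points of $A$. Each of these loses at most $5\theta/4\le5/8$. The value increases by at least $r/8$. For small enough noise it still increases, so every optimal assignment has pattern $A$.

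Finally, two independent sets $S,S'$ are good and disjoint with probability at least $1-6N^{-17}-k^2/n\ge0.99$. In that case $y=\sum_{b\in S}u_b$ satisfies $\ip{x_S-x_{S'}}{y}\ge3k/4$ and $\|y\|^2\le kd/6$. Hence
\[
\|x_S-x_{S'}\|\ge\tfrac38\sqrt{24k/d}\ge\tfrac38\|x_S\|,
\]
which gives the last claim when the noise is small. \qed

\section{Proof of Proposition \ref{prop:redraw}}\label{sec:proofredraw}

Let $s_i=1$ for the $X$'s and $s_i=-1$ for the $Y$'s. We first show that, for $d=2$, the loss $H=\|\sum_is_i\R_i\|^2$ is not proper. Suppose that it is.

\paragraph{A positive kernel.} Take $P=M+t\nu$ and $Q=M-t\nu$, where $\nu$ has mass zero and a bounded density with respect to $M$. The coefficient of $t^2$ in $\E H$ must be nonnegative. By symmetry we may average over uniformly random balanced signs. These satisfy $\E s_1s_2=-1/(N-1)$ and $\E s_1s_2s_3s_4=3/((N-1)(N-3))$. Up to a function of the grid alone, it follows that
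\[
\E_s[s_1s_2H]=\frac{2N(N-2)}{(N-1)^2}\ \operatorname*{avg}_{j\ne k,\ j,k\ge3}\ip{\R_1-\R_j}{\R_2-\R_k}.
\]
Hence $\iint W_M\,d\nu\,d\nu\ge0$. Here $W_M(x,y)=\E\ip{\R_1-\R_3}{\R_2-\R_4}$ is computed with $Z_1=x$, $Z_2=y$ and the other observations drawn from $M$.

Let $M$ tend to $\delta_0$, and let $\nu$ tend to a measure on finitely many nonzero points. The limiting kernel $W$ is then conditionally positive semidefinite. In it, $x$ and $y$ take the best pair of distinct grid points, and $\R_3,\R_4$ are drawn uniformly from the rest. Only the unordered pair matters.

Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. Two positive multiples of $\mathbf e_1$ always take the same pair. So $\delta_{\lambda\mathbf e_1}-\delta_{\mathbf e_1}$ is a null vector of the quadratic form. By the Cauchy--Schwarz inequality, $W(\lambda\mathbf e_1,\mathbf e_2)$ does not depend on $\lambda>0$.

\paragraph{A contradiction.} The pair taken by $\lambda\mathbf e_1$ and $\mathbf e_2$ depends on $\lambda$ only if one grid point is first in both coordinates and the two runners-up differ. This event has positive probability and is independent of the order statistics. Let $g_1,g_2$ be the gaps between the two largest values in each coordinate. They are independent $\mathrm{Beta}(1,N)$ variables. The pair contains the runner-up in the first coordinate if $\lambda g_1<g_2$, and the other runner-up otherwise.

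For one coordinate, with ordered values $U_1>\dots>U_N$, let $b_j$ be the average of $(U_1-U_k)(U_j-U_l)$ over distinct $k,l\notin\{1,j\}$. By antisymmetry, $\sum_{j\ge2}b_j=0$. The runner-up in one coordinate has a uniform position in $\{3,\dots,N\}$ in the other. With $B(g)=\E[b_2\mid U_1-U_2=g]$, we conclude that
\[
W(\lambda\mathbf e_1,\mathbf e_2)=\mathrm{const}+c_N\,\E\big[\one\{\lambda g_1<g_2\}(B(g_1)-B(g_2))\big],\qquad c_N>0.
\]
The first two moments of uniform spacings give
\[
B(g)=\frac{N-1}{2N}g(1-g)+\frac{N-1}{4(N+1)}(1-g)^2=B(0)+\frac{N-1}{4N(N+1)}\big(2g-(N+2)g^2\big).
\]
As $\lambda\to\infty$, the expectation above equals $(N/\lambda)\,\E[g_2(B(0)-B(g_2))]+o(1/\lambda)$. The leading coefficient is positive, because
\[
(N+2)\E g_2^3-2\E g_2^2=\frac{2N}{(N+1)(N+2)(N+3)}.
\]
So $W(\lambda\mathbf e_1,\mathbf e_2)$ is not constant. Thus some planar $P,Q$ give a smaller value of $\E H$ than the null.

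\paragraph{Passing to dimension $d$.} Place these $P,Q$ in the first two coordinates of $\Rd$. The other coordinates of the grid are independent of the assignment. Averaging over them replaces $\|\R_i-\R_j\|$, for $i\ne j$, by
\[
c_d+\tfrac12\sqrt{6/d}\,\|\R_i'-\R_j'\|^2+o(d^{-1/2}),
\]
where $\R_i'$ consists of the first two coordinates and $c_d$ is a constant. Hence $\E\RE_{n,n}^2$ differs from its null value by $n^{-2}\sqrt{6/d}$ times the corresponding difference for $H$, up to $o(d^{-1/2})$. This is negative for large $d$. Adding very small noise in the other coordinates puts $P,Q$ in $\Pac$ and preserves the inequality. \qed

\section{Proof of Theorem \ref{thm:unbiased}}\label{sec:proofunbiased}

The patterns of independent blocks form a multinomial sample whose null law is known. We first construct unbiased tests for that problem.

Let $A_1,\dots,A_B$ be i.i.d.\ from a law $\mu$ on $\cA$, with empirical law $\hat\mu$. Put $W=\sqrt B(\hat\mu-\mu_0)$. It takes values in the space $V$ of vectors with sum zero, and its total variance is at most $1$. Under $\mu_0$ it converges in law to a nondegenerate centered Gaussian vector $G_0$ on $V$.

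\begin{lemma}\label{lem:multinomial}
Let $|\cdot|$ be a Hilbert norm on $V$. Choose $c$ with $\pr(|G_0|>c)=\alpha$, and put $\chi(w)=\one\{|w|>c\}$. There are functions $\chi_B:V\to[0,1]$ converging uniformly to $\chi$ such that, for all large $B$,
\[
\E_\mu\chi_B(W)\ge\E_{\mu_0}\chi_B(W)=\alpha\qquad\text{for every }\mu.
\]
\end{lemma}

\begin{proof}
Write $\bar w=(1,w)$. By the central limit theorem and the symmetry of $G_0$,
\[
y_B=\E_{\mu_0}[\bar W(\chi(W)-\alpha)]\to0 .
\]
Also, $M_B=\E_{\mu_0}[\bar W\bar W^\top(1-\chi(W))]$ tends to an invertible matrix. So the function
\[
\chi(w)-\alpha-\ip{M_B^{-1}y_B}{\bar w}(1-\chi(w))
\]
converges uniformly to $\chi-\alpha$, and it is orthogonal to $\bar W$ under $\mu_0$. Multiply it by a suitable factor tending to one, and add $\alpha$. This gives $\chi_B$ with values in $[0,1]$ such that $\E_{\mu_0}\chi_B=\alpha$ and $\E_{\mu_0}[W\chi_B]=0$.

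The power at $\mu=\mu_0+h/\sqrt B$ is the polynomial
\[
\beta_B(h)=\E_{\mu_0}\Big[\chi_B(W)\prod_{i=1}^B\Big(1+\frac{|\cA|\,h(A_i)}{\sqrt B}\Big)\Big].
\]
It satisfies $\beta_B(0)=\alpha$ and $\nabla\beta_B(0)=0$. For complex $h$ with sum zero, the Cauchy--Schwarz inequality gives $|\beta_B(h)|\le\exp(|\cA|\|h\|^2/2)$. For real $h$, we have $\beta_B(h)\to\beta(h)=\pr(|G_0+h|>c)$. By Vitali's theorem, the convergence is locally uniform, together with all derivatives.

Next we show that $\beta(h)>\alpha$ for $h\ne0$ and that $\nabla^2\beta(0)$ is positive definite. This is a strict form of Anderson's inequality \cite{anderson}. Make $G_0$ standard by a linear change of variables, and condition on its component $g$ in a given direction. By Pr\'ekopa's theorem, the conditional acceptance probability is an even, log-concave, compactly supported function of $g$. Along that direction, $1-\beta$ is therefore a positive mixture of the functions $t\mapsto\Phi(y-t)-\Phi(-y-t)$ with $y>0$. Each of these has a strict global maximum at $0$, with negative second derivative.

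By Chebyshev's inequality, there is $H$ such that $\beta_B(h)>\alpha$ for all large $B$ and all admissible $h$ with $\|h\|\ge H$. On a fixed neighborhood of $0$, the function $\beta_B$ is convex for large $B$, so it is at least $\alpha$ there. On the compact region in between, uniform convergence gives $\beta_B>\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbiased}]
Let $\Psi$ be a Hilbert space feature map for the kernel $\|u\|+\|u'\|-\|u-u'\|$. Then $\|\Psi(u)-\Psi(u')\|^2=2\|u-u'\|$. With signs $s_i$ as in Section~\ref{sec:proofredraw},
\[
S_n=n^{-1/2}\sum_is_i\Psi(\R_i)\qquad\text{satisfies}\qquad\|S_n\|^2=n\,\RE_{n,n}^2 .
\]
Let $\R$ be the population rank map, the gradient of a convex function that pushes $(P+Q)/2$ to $\mathrm{Unif}([0,1]^d)$. It is invertible almost everywhere. We use the following result \cite[Theorem 2.1]{dbs}:
\begin{equation}\label{eq:gc}
\frac1N\sum_i\|\R_i-\R(Z_i)\|\to0\quad\text{in probability.}
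\end{equation}

\emph{Construction.} Split the data into $B=\lfloor n/b\rfloor$ blocks with $b$ observations from each sample, and rank each block separately. The statistic $S_b$ is a function of the block's pattern, with mean zero under $\mu_0$. Its sum over the blocks, divided by $\sqrt B$, is therefore a linear function $\mathcal L_bW$. Apply Lemma~\ref{lem:multinomial} with the norm
\[
|w|_b^2=\|\mathcal L_bw\|^2+\|w\|^2/b,
\]
and call the threshold $c_b$. Let $b=b_n\to\infty$ so slowly that $B\to\infty$, the lemma applies, and $\sup|\chi_B-\chi|\le1/b$. This choice does not involve $P$ or $Q$. For the finitely many remaining $n$, put $\chi_B=\alpha$.

Let $I$ be the indicator of the event in Theorem~\ref{thm:lehmann}, for the projections of the data on a uniformly random direction. Set
\[
\psi_n=\Big(1-\frac1n\Big)\chi_B(W)+\frac1n\Big(\alpha+\min(\alpha,1-\alpha)\big(I-\tfrac13\big)\Big).
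\]
If $P=Q$, then $\E\psi_n=\alpha$. If $P\ne Q$, their characteristic functions differ on an open set, so $\E I>1/3$. Together with the lemma, this proves (a).

\emph{Under the null.} Let $S_n^\circ=n^{-1/2}\sum_is_i\Psi(\R(Z_i))$. Given the unordered pooled sample, the signs are uniformly random and balanced. Hence, by \eqref{eq:gc},
\[
\epsilon_n:=\E\|S_n-S_n^\circ\|^2\le\frac{N}{n(N-1)}\,\E\sum_i\|\Psi(\R_i)-\Psi(\R(Z_i))\|^2\to0 .
\]
The i.i.d.\ sum $S_n^\circ$ converges in law to a nonzero centered Gaussian element $G$. The distribution function of $\|G\|$ is continuous and strictly increasing on $(0,\infty)$. So the critical value of $\|S_n\|$ tends to the upper $\alpha$-quantile $c$ of $\|G\|$.

The errors $S_b-S_b^\circ$ of different blocks are independent and centered, and a vanishing fraction of the data is unused. Therefore $\E\|\mathcal L_bW-S_n^\circ\|^2\le2\epsilon_b+o(1)$. Since $\E\|W\|^2\le1$, it follows that $|W|_b-\|S_n\|\to0$ in probability.

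A centered Gaussian pair with the covariance of $(S_b,S_b^\circ)$ couples $\mathcal L_bG_0$ and $G$ with mean squared error $\epsilon_b$. So $c_b\to c$ as well. Hence $\E|\psi_n-\varphi_n|\to0$ under the null, and therefore under contiguous alternatives.

\emph{Under a fixed alternative.} By \eqref{eq:gc}, the bounded variables $S_n/\sqrt n$ converge in probability to
\[
y=\E\Psi(\R(X_1))-\E\Psi(\R(Y_1)).
\]
This is nonzero, because $\R_\#P\ne\R_\#Q$. The average of $S_b/\sqrt b$ over the blocks also tends to $y$. So $\|S_n\|$ and $|W|_b$ tend to infinity in probability, and both tests reject with probability tending to one.
\end{proof}

\end{document}
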